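# An Exact Characterization of Semi-Honest Quantum Two-Party Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Goyal, Mironov, Pandey and Sahai bounded the accuracy of two-party differentially private (DP) protocols using a geometric necessary condition, *protocol compatibility*. We ask whether a condition of this kind can also be sufficient.

We show that it can when the parties exchange quantum messages. Our parties are semi-honest: they follow the protocol, but discard nothing, may hold their inputs in superposition, and may inspect their state after any message. Both parties receive the same output. We prove the following.

- A finite functionality has ε-DP protocols, with arbitrarily small input-independent abort probability, *if and only if* it satisfies a matrix version of protocol compatibility.
- The classical bounds for AND and XOR still hold, so every non-trivial Boolean function has an accuracy gap. Yet for one Boolean function of two-bit inputs, a single qubit beats every classical protocol when ε ≤ 1.5.
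- A finite randomized functionality can be securely evaluated with vanishing error exactly when it is not complete. Error $O(1/r)$ is possible with $r$ messages, including for functions with no classical secure protocol.
- For a fixed non-trivial Boolean function and fixed ε, computational DP gives noticeably better accuracy than statistical DP if and only if EFI pairs exist (with all algorithms non-uniform).

## 1 Introduction

Suppose Alice and Bob want to agree on the value of $f(x,y)$ while keeping each input differentially private from the other party. For Boolean $f$, a trusted server can be correct with probability $\lambda/(1+\lambda)$, where $\lambda=e^\epsilon$. Goyal, Mironov, Pandey and Sahai [GMPS] proved that two parties on their own do worse for every $f$ that depends on both inputs.

Their argument replaces protocols by a convex cone. The probability of a transcript is a product $u(x)v(y)$ of two DP vectors, so the probability of each output is a sum of such products. They call a functionality of this form *protocol compatible*. The condition mentions neither rounds nor messages, which makes it a convenient source of impossibility results.

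For the same reason, it gives no recipe for a protocol. A protocol reaches its products by successively splitting one factor at a time, and an arbitrary sum of products need not arise in this way. The same obstacle appears in secure function evaluation. There are functions whose level sets are rectangles, and which are therefore not complete, but for which neither party can safely speak first [Kus92]. We show that quantum communication removes this obstacle entirely.

**Semi-honest quantum parties.** A classical semi-honest party records everything. Its quantum counterpart runs the protocol without measuring or discarding anything, possibly on a superposition of inputs (see [DNS10, BCQ23]). We require privacy against such a party after every message. For classical protocols this is the definition of [GMPS]. We assume no erasure and no setup.

### 1.1 Our Results

**General functionalities.** Write $p_z(x,y)$ for the probability of output $z$. We call $p$ *matrix compatible* if
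$$p_z(x,y)=\operatorname{Tr}(A^z_xB^z_y)$$
for positive semidefinite matrices with $A^z_x\preceq\lambda A^z_{x'}$ and $B^z_y\preceq \lambda B^z_{y'}$ on adjacent inputs. Diagonal matrices give precisely the condition of [GMPS].

Our main result, Theorem 1, says that *matrix compatibility is necessary and sufficient*. The protocol satisfies pure DP with the same $\epsilon$. It samples $p$ exactly, except for an input-independent abort whose probability decreases exponentially with the number of messages. Hence, for every finite task, the supremum of the achievable accuracies is the value of a convex optimization problem with no reference to interaction.

**Boolean functions.** If one party holds a single bit, diagonal matrices suffice. The bounds of [GMPS] for AND and XOR, and their gap for all non-trivial functions, therefore extend to quantum protocols (Corollary 1). With two bits on each side, non-commuting matrices help. We give a Boolean function whose optimal advantage over random guessing improves by a factor tending to $\sqrt2$ as $\epsilon\to0$ (Theorem 3). This particular protocol is private even against malicious parties.

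**Secure function evaluation.** Kilian [Kil00] identified the randomized common-output functionalities that are complete for semi-honest computation. We show that *all the others* have unconditionally secure semi-honest quantum protocols with error $O(1/r)$ in $r$ messages. The complete ones require constant error (Theorem 4). Thus the classical intermediate class disappears.

**Computational differential privacy.** The necessary assumption in [GMPS] is one-way functions, the sufficient one is oblivious transfer, and that paper asks what lies between. In our model one assumption is both necessary and sufficient: the existence of EFI pairs, which is equivalent to that of quantum commitments [BCQ23]. Fix a Boolean function and $\epsilon$. Exceeding the matrix-compatible optimum by an inverse polynomial yields non-uniform EFI pairs, and these yield the accuracy of a trusted server (Theorem 5).

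**Limitations.** The protocols of Theorems 1 and 4 are not claimed to resist malicious parties, and their constants can be very large. The error in Theorem 4 is inverse polynomial, not negligible. We do not bound the dimension of the matrices, so we obtain no general algorithm for the optimal accuracy. Theorem 5 does not settle which assumption classical protocols need.

### 1.2 Our Techniques

A classical message splits a product $(u+u')v$ into $uv+u'v$. A quantum message can also be *taken back*: the receiver returns it, and the sender reverses the computation that produced it. The parties can therefore use the distributive law in both directions. They remain private as long as every factor is DP.

If subtraction were allowed, the distributive law would connect any two expressions of the same matrix as a sum of products. But subtraction leaves the DP cone. Our key lemma (Lemma 5) avoids it by adding a large multiple of the trivial product $1\cdot1$, which represents doing nothing. This term acts as a catalyst. One pass produces the desired output with a fixed positive probability, and otherwise restores the initial state exactly. The parties can then try again at no cost in privacy.

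For the converse, we run both parties on uniform superpositions. We compress each party's input measurement to the support of that party's final state, and privacy turns into matrix inequalities between the compressed operators.

**Related Work.** McGregor et al. [MMP+10] proved accuracy lower bounds for two-party DP on long inputs. Kairouz, Oh and Viswanath [KOV15] showed that randomized response is optimal among classical pure-DP protocols on one-bit inputs. Sufficiently accurate classical protocols for XOR or inner product imply oblivious transfer [GKM+16, HMSS19, HMS+25]. Classical secure evaluation is characterized for deterministic functions in [Kus92, KMR09, MPR09], and for randomized functions with a given number of rounds in [BKMN22].

Klauck [Kla02] showed that quantum communication enlarges the class of almost privately computable functions when inputs are classical. Alabi and Khabiboulline [AK26] obtain a DP protocol for Hamming distance with constant error in a version of that model that protects only the final view. They ask whether quantum communication improves accuracy against malicious parties. Theorem 3 shows that it does for a different function. Impossibility results against stronger quantum adversaries appear in [SSS09, BCS12, BCQ23], and they cover cases of the negative half of Theorem 4.

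Several ingredients have precedents. Positive semidefinite factorizations describe quantum communication and correlation tasks [FMP+12, JSWZ13]. The ability of quantum protocols to forget is studied in [LT17]. Our catalyst was suggested by the one in the Kitaev–Mochon theory of coin flipping [Moc07]. DP pairs of quantum states are essentially classical, whereas larger families need not be [YH20, Yos20].

## 2 Notation and Definitions

**Standard notation.** The input sets $X,Y$ and output set $Z$ are finite. Each input set has a symmetric adjacency relation, which for bit strings is Hamming distance one. Throughout, $\epsilon>0$ and $\lambda=e^\epsilon$. We write $J$ for the all-ones $X\times Y$ matrix and $\Omega=\sum_{a=1}^d|a\rangle|a\rangle$. The positive and negative parts of a Hermitian $H$ are $H_+,H_-\succeq0$.

A *functionality* is a tuple $p=(p_z)_{z\in Z}$ of nonnegative $X\times Y$ matrices with sum $J$. Its *accuracy* for $f$ is $\min_{x,y}p_{f(x,y)}(x,y)$.

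**Interactive setting.** Each party has an input register and a finite-dimensional workspace, initially empty. In each step, the parties apply isometries to their workspaces, controlled by their own input registers. One of them then sends part of its workspace to the other. Coins and intermediate measurements are purified, and the purifying registers stay with their owner. After a last pair of local isometries, each party measures an output register. The two outputs must always agree.

Let $\psi^t_{xy}$ be the joint state of the workspaces after step $t$, counting the last local isometries as a step. For a unit vector $\varphi\in\mathbb C^Y$, let $\mathrm{view}^B_t(x,\varphi)$ be the state obtained from
$$\sum_y\varphi_y\,\psi^t_{xy}\otimes|y\rangle$$
by tracing out Alice's workspace. Alice's view is defined symmetrically.

**Definition 1 (Two-party quantum DP).** A protocol is $(\epsilon,\delta)$-DP if for all $t$ and $\varphi$, all adjacent $x,x'$, and all $0\preceq T\preceq I$,
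$$\operatorname{Tr}\big(T\,\mathrm{view}^B_t(x,\varphi)\big)\le\lambda\operatorname{Tr}\big(T\,\mathrm{view}^B_t(x',\varphi)\big)+\delta,$$
and likewise for Alice's view. It is $\epsilon$-DP if $\delta=0$.

For two views $\rho,\rho'$, this condition says $\operatorname{Tr}(\rho-\lambda\rho')_+\le\delta$. A local isometry controlled by a party's own input does not affect it. Classical protocols are included by having the sender keep a copy of each message.

## 3 Geometric Analysis of Quantum Two-Party Differential Privacy

We state the characterization in Section 3.1 and prove its two directions in Sections 3.2 and 3.3. Sections 3.4 and 3.5 apply it to Boolean functions.

### 3.1 Differential privacy and matrix compatibility

**Definition 2 (ε-DP family).** A family $A=(A_x)_{x\in X}$ of positive semidefinite $d\times d$ matrices is $\epsilon$-DP if $A_x\preceq\lambda A_{x'}$ for all adjacent $x,x'$. Families over $Y$ are treated in the same way. For $d=1$ we speak of $\epsilon$-DP vectors.

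**Definition 3 (Matrix-compatible functionality).** A functionality $p$ is matrix compatible if for each $z$ there are $\epsilon$-DP families $A^z,B^z$ of a common dimension with $p_z(x,y)=\operatorname{Tr}(A^z_xB^z_y)$.

Matrices of this form are closed under addition, by taking direct sums.

**Theorem 1.** *The following are equivalent for a functionality $p$.*

1. *$p$ is matrix compatible.*
2. *For every $\eta\in(0,1)$, some $\epsilon$-DP protocol outputs $\bot$ with an input-independent probability at most $\eta$, and otherwise samples exactly from $p$.*

*For fixed $p$ and $\epsilon$, the protocol needs only $O(1+\log(1/\eta))$ messages.*

Both directions use the randomized response vectors
$$e_a(x)=\frac{\lambda^{[x=a]}}{\lambda+|X|-1}\quad(a\in X),\qquad f_b(y)=\frac{\lambda^{[y=b]}}{\lambda+|Y|-1}\quad(b\in Y).$$
The $e_a$ are $\epsilon$-DP, form a basis of $\mathbb R^X$, and sum to the all-ones vector. The same holds for the $f_b$ in $\mathbb R^Y$. So the matrices $e_af_b^{\mathsf T}$ form a basis in which every coordinate of $J$ is 1.

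### 3.2 From protocols to matrices

For a bipartite vector $\Psi$ and an operator $a$ on Alice's side, put
$$\Phi(a)=\operatorname{Tr}_{\rm Alice}\big((a\otimes I)\Psi\Psi^\dagger\big).$$

**Lemma 1.** *Let $a_1,\dots,a_N$ be Hermitian with $\operatorname{Tr}\Phi(a_i)_-\le\delta$. For every $\theta>0$ there is a projector $\Pi$ on Alice's side such that*
$$\Pi a_i\Pi\succeq-\theta\Pi\ \text{ for all }i,\qquad\|(I-\Pi)\Psi\|^2\le N\delta/\theta.$$
*If $\delta=0$, there is a projector with $\Pi a_i\Pi\succeq0$ for all $i$ and $\Pi\Psi=\Psi$.*

**Proof.** Take a Schmidt decomposition $\Psi=\sum_js_j|j\rangle|j\rangle$ with all $s_j>0$. Let $\Pi_0$ project onto Alice's Schmidt vectors, and let $D=\operatorname{diag}(s_j)$. In these bases $\Phi(a)=D(\Pi_0a\Pi_0)^{\mathsf T}D$. Thus $\Phi$ is a bijection between Hermitian operators on the two supports, and it preserves the semidefinite order in both directions.

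Put $\Gamma=\sum_i\Phi^{-1}(\Phi(a_i)_-)\succeq0$. Then $\Pi_0a_i\Pi_0\succeq-\Gamma$, and $\langle\Psi|\Gamma|\Psi\rangle=\operatorname{Tr}\Phi(\Gamma)\le N\delta$. Within the range of $\Pi_0$, let $\Pi$ project onto the eigenspaces of $\Gamma$ with eigenvalue at most $\theta$. Markov's inequality gives the norm bound. If $\delta=0$, take $\Pi=\Pi_0$. ∎

**Theorem 2.** *Suppose a protocol computes $p$, and its final views satisfy Definition 1 when $\varphi$ is the uniform superposition. If $\delta=0$, then $p$ is matrix compatible. In general, $p$ is entrywise within $O(\delta^{1/3})$ of a matrix-compatible functionality. The constant depends only on $|X|,|Y|,|Z|$ and $\epsilon$.*

**Proof.** Let $\Psi$ be the final state, including both input registers, when both inputs are uniform superpositions. Let $E_x,F_y$ project the input registers onto $x,y$. Let $\Psi_z$ be the component with output $z$. Then
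$$p_z(x,y)=|X||Y|\,\langle\Psi_z|E_x\otimes F_y|\Psi_z\rangle.\tag{1}$$

Bob's view when Alice holds $x$ is $|X|\Phi(E_x)$. So Lemma 1 applies to the operators $|X|(\lambda E_{x'}-E_x)$ for adjacent $x,x'$, and gives a projector $\Pi_A$. On its range, the operators
$$P_x=|X|\,\Pi_AE_x\Pi_A+\frac{\theta}{\lambda-1}\Pi_A$$
form an $\epsilon$-DP family. Define $\Pi_B$ and $Q_y$ symmetrically.

Because the outputs agree, $\Psi_z$ is obtained from $\Psi$ by a projector on Bob's side alone. That projector commutes with $\Pi_A$, so $\|(I-\Pi_A)\Psi_z\|\le\|(I-\Pi_A)\Psi\|$. The same argument applies to $\Pi_B$. Hence $\chi_z=(\Pi_A\otimes\Pi_B)\Psi_z$ is within $O(\sqrt{\delta/\theta})$ of $\Psi_z$. Taking $\theta=\delta^{1/3}$, we get from (1)
$$p'_z(x,y):=\langle\chi_z|P_x\otimes Q_y|\chi_z\rangle=p_z(x,y)+O(\theta).$$

Write $\chi_z=(G_z\otimes I)\Omega$. Then $p'_z(x,y)=\operatorname{Tr}(G_z^\dagger P_xG_z\,Q_y^{\mathsf T})$, and both families in this expression are $\epsilon$-DP. If $\delta=0$, the last part of Lemma 1 gives $p'=p$ with $\theta=0$.

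Otherwise we must normalize. Write $\sum_zp'_z=J+R$, where $R=O(\theta)$. For a large constant $C$, the matrix $C\theta J-R$ has nonnegative coordinates in the basis $e_af_b^{\mathsf T}$. Add it to one of the $p'_z$, and divide all of them by $1+C\theta$. ∎

### 3.3 From matrices to protocols

A *block* $[A,B]$ is a pair of $\epsilon$-DP families of a common dimension. Its *value* is the matrix $(\operatorname{Tr}A_xB_y)_{x,y}$. A *configuration* is a finite formal sum $S=\sum_i[A^i,B^i]$, and its value is the sum of the values of its blocks. For $c\ge0$, the configuration $cS$ is obtained by multiplying each $A^i$ by $c$.

With a configuration of value $J$ we associate the unit vectors
$$\psi^S_{xy}=\sum_i|i\rangle|i\rangle\otimes\Big(\sqrt{A^i_x}\otimes\sqrt{(B^i_y)^{\mathsf T}}\Big)\Omega.$$
Each party holds one copy of the label $i$ and one half of $\Omega$. The scalar block $\mathbf 1=[1,1]$ describes the start of a protocol.

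**Lemma 2.** *Both views of $\psi^S$ satisfy the $\epsilon$-DP condition.*

**Proof.** Put $R_i=\sum_y\varphi_y\sqrt{(B^i_y)^{\mathsf T}}\otimes|y\rangle$, which does not depend on $x$. Bob's view is
$$\bigoplus_iR_i\,(A^i_x)^{\mathsf T}R_i^\dagger.\tag{2}$$
Transposition and conjugation by $R_i$ preserve the semidefinite order. Alice's view is handled symmetrically. ∎

A *move* applies one of the following rules, in either direction, to part of a configuration. The rules with the two parties exchanged are also allowed.

- **(M1)** $[A+A',B]\leftrightarrow[A,B]+[A',B]$, where $A,A',B$ are $\epsilon$-DP.
- **(M2)** $[\operatorname{Tr}(AC),g]\leftrightarrow[A,gC]$, where $A$ is $\epsilon$-DP, $g$ is an $\epsilon$-DP vector, and $C\succeq0$ is a fixed matrix.

Write $S\simeq S'$ if finitely many moves lead from $S$ to $S'$. Moves preserve values. The relation $\simeq$ is an equivalence relation that respects sums and nonnegative scaling. By (M1), $(c+c')S\simeq cS+c'S$.

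**Lemma 3.** *If $S$ has value $J$ and $S'$ is one move away, then one message together with local isometries transforms $\psi^S_{xy}$ into $\psi^{S'}_{xy}$ for all $x,y$.*

**Proof.** All operations are controlled by the label, of which each party has a copy. On unaffected labels the message is a fixed state. Renaming labels is a local operation. We define each isometry on the subspace in use and extend it arbitrarily, enlarging the workspace if necessary.

For (M1) from left to right, Alice applies
$$\sqrt{A_x+A'_x}\,\xi\ \longmapsto\ |0\rangle|0\rangle\sqrt{A_x}\,\xi+|1\rangle|1\rangle\sqrt{A'_x}\,\xi .$$
The two sides have the same norm for every $\xi$, so this is a well-defined isometry. She sends one of the two new qubits, and both parties append their qubit to the label. For the reverse move, Bob returns that qubit and Alice inverts the isometry.

For (M2) from left to right, the affected label has amplitude $\sqrt{\operatorname{Tr}(A_xC)\,g(y)}$. Alice prepares the normalization of $(\sqrt{A_x}\otimes\sqrt{C^{\mathsf T}})\Omega$, or any state if this vector is zero, and sends its second half. The result is the vector of the block $[A,gC]$. For the reverse move, Bob returns that half and Alice undoes the preparation. ∎

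By Lemmas 2 and 3, every sequence of moves starting at $\mathbf 1$ is an $\epsilon$-DP protocol. It remains to find the moves.

Every Hermitian family has a unique expansion $A_x=\sum_ae_a(x)\hat A_a$. Call $A$ *simple* if every $\hat A_a$ is positive semidefinite. Simple families over $Y$ are defined using the $f_b$. Simple families are $\epsilon$-DP. A block is simple if both its families are.

**Lemma 4.** *Two sums of simple blocks with the same value are equivalent.*

**Proof.** For a simple block, (M1) and then (M2) give
$$[A,B]\simeq\sum_{a,b}[e_a\hat A_a,f_b\hat B_b]\simeq\sum_{a,b}\operatorname{Tr}(\hat A_a\hat B_b)\,[e_a,f_b].$$
Merging terms by (M1), any sum of simple blocks becomes $\sum_{a,b}c_{ab}[e_a,f_b]$. The $c_{ab}$ are the coordinates of its value in the basis $e_af_b^{\mathsf T}$, so they depend only on that value. ∎

The next lemma is the heart of the construction.

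**Lemma 5 (Catalyst).** *If $S$ has value $J$, then $(c+1)\mathbf 1\simeq S+c\mathbf 1$ for some positive integer $c$.*

**Proof.** Take a block $[A,B]$ of $S$, of dimension $d$. Choose a positive integer $K$ at least as large as all $\|\hat A_a\|$ and $\|\hat B_b\|$. We also write $K$ for the constant family $KI$. All its expansion coefficients equal $KI$, so the families $K$, $K\pm A$ and $K\pm B$ are simple. In particular they are $\epsilon$-DP, and each of the following uses only (M1):
$$\begin{aligned}
[K,K]&\simeq[A,K]+[K-A,B]+[K-A,K-B],\\
[A,B]+[K-A,B]&\simeq[K,B],\\
[K,B]+[K,K]&\simeq[K,K+B],\\
[A,K]+[K,K]&\simeq[K+A,K].
\end{aligned}$$
Applying them in this order gives
$$[A,B]+3[K,K]\ \simeq\ [K-A,K-B]+[K,K+B]+[K+A,K].$$
All three blocks on the right are simple. By (M2), $[K,K]\simeq K^2d\,\mathbf 1$.

Let $c$ be the sum of $3K^2d$ over the blocks of $S$. Then $S+c\mathbf 1$ is equivalent to a sum of simple blocks of value $(c+1)J$. The block $(c+1)\mathbf 1$ is simple and has the same value, so Lemma 4 applies. ∎

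**Proof of Theorem 1.** Suppose $p$ is matrix compatible, and put $S=\sum_z[A^z,B^z]$. Let $q=c/(c+1)$, with $c$ from Lemma 5. Scaling gives $\mathbf 1\simeq(1-q)S+q\mathbf 1$. Applying this $r$ times to the remaining multiple of $\mathbf 1$, and merging the copies of $S$, gives
$$\mathbf 1\simeq(1-q^r)S+q^r\mathbf 1$$
in $O(r)$ moves. The parties carry out these moves and measure their labels. They output $z$ on the $z$th block and $\bot$ on the last one. Output $z$ has probability $(1-q^r)p_z(x,y)$, and it suffices to choose $r$ with $q^r\le\eta$.

Conversely, apply Theorem 2 to a protocol as in item 2, with output set $Z\cup\{\bot\}$. It factors a positive multiple of each $p_z$, and we rescale. ∎

### 3.4 Analysis of the AND and XOR functionalities

Three results of [GMPS] are needed. A protocol-compatible functionality has accuracy at most
$$a_\wedge=\frac{\lambda(\lambda^2+\lambda+2)}{(1+\lambda)^3}\ \text{ for AND},\qquad a_\oplus=\frac{1+\lambda^2}{(1+\lambda)^2}\ \text{ for XOR},$$
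and classical protocols attain these values (their Theorems 3 and 4). Every *non-trivial* Boolean function on bit strings, meaning one that depends on both inputs, contains AND or XOR on adjacent inputs, up to negations (their Lemma 1). Note that $a_\oplus<a_\wedge<\lambda/(1+\lambda)$.

**Corollary 1.** *If one party holds a single bit, matrix compatibility and protocol compatibility coincide. The optimal accuracies of $\epsilon$-DP quantum protocols for AND and XOR are $a_\wedge$ and $a_\oplus$. No such protocol for a non-trivial Boolean function exceeds $a_\wedge$.*

**Proof.** If $X=\{0,1\}$, then $\hat A_a=(\lambda A_a-A_{1-a})/(\lambda-1)\succeq0$ for every $\epsilon$-DP family. So $\operatorname{Tr}(A_xB_y)=\sum_ae_a(x)\operatorname{Tr}(\hat A_aB_y)$ is a sum of products of $\epsilon$-DP vectors. Matrix compatibility is preserved by restricting the inputs, so the remaining claims follow from Theorem 2 and the quoted results. ∎

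### 3.5 Analysis of the CHSH functionality

For $x,y\in\{\pm1\}^2$, the function
$$f(x,y)=\tfrac12(x_1y_1+x_1y_2+x_2y_1-x_2y_2)$$
takes only the values $\pm1$. Let $\mu=(\lambda-1)/(\lambda+1)$, and write an accuracy as $(1+\alpha)/2$.

**Theorem 3.** *For this $f$, the best classical $\epsilon$-DP protocol has $\alpha=\mu^2$. Every quantum $\epsilon$-DP protocol has $\alpha\le\sqrt2\mu^2$. A protocol that is $\epsilon$-DP even against malicious parties has $\alpha=\sqrt2\mu^2/(1+\mu^2)$, which exceeds $\mu^2$ for $\epsilon\le1.5$.*

**Proof.** Take uniform inputs. For a block $[A,B]$, put $\bar A=\mathbb E A_x$ and $\bar B=\mathbb E B_y$. Privacy gives $-\mu\bar A\preceq\mathbb E[x_iA_x]\preceq\mu\bar A$. Hence $\mathbb E[x_iA_x]=\mu\bar A^{1/2}a_i\bar A^{1/2}$ for Hermitian $a_i$ of norm at most 1. Define $b_j$ similarly, and let $\chi=(\bar A^{1/2}\otimes(\bar B^{\mathsf T})^{1/2})\Omega$. Then
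$$\mathbb E\big[f\operatorname{Tr}(A_xB_y)\big]=\frac{\mu^2}2\,\langle\chi|\,a_1\otimes(b_1+b_2)^{\mathsf T}+a_2\otimes(b_1-b_2)^{\mathsf T}\,|\chi\rangle .$$
The operator has norm at most 2 for scalars, and at most $2\sqrt2$ in general [Tsi80]. Over all blocks of a functionality, the numbers $\|\chi\|^2=\operatorname{Tr}(\bar A\bar B)$ sum to 1. Classical transcripts give scalar blocks, so both upper bounds follow. Evaluating $f$ on randomized responses of the four bits attains $\mu^2$.

Let $\theta=\mu/\sqrt{1+\mu^2}$. Let $\sigma_1,\sigma_2$ be two distinct non-identity Pauli matrices, and put $\tau_1=(\sigma_1+\sigma_2)/\sqrt2$ and $\tau_2=(\sigma_1-\sigma_2)/\sqrt2$. Alice sends a qubit in state $A_x$. Bob measures it with effects $B^z_y$ and announces $z\in\{\pm1\}$, where
$$A_x=\tfrac12\big(I+\theta(x_1\sigma_1+x_2\sigma_2)\big),\qquad B^z_y=\tfrac12\big(I+z\theta(y_1\tau_1+y_2\tau_2)\big).$$
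These are positive semidefinite because $2\theta^2\le1$. Also $\operatorname{Tr}(A_xB^z_y)=(1+\sqrt2\theta^2zf(x,y))/2$, which gives the accuracy.

If $x'$ is $x$ with its first bit flipped, then $\lambda A_{x'}-A_x$ is a positive multiple of $\mu I-\theta x_1\sigma_1+\mu\theta x_2\sigma_2$. Its least eigenvalue is $\mu-\theta\sqrt{1+\mu^2}=0$. The other cases are identical, so $A$ and each $B^z$ are $\epsilon$-DP.

A malicious Bob receives only $A_x$. A malicious Alice who sends the qubit $M$ of a state $\omega$ is left with $\bigoplus_z\operatorname{Tr}_M((I\otimes B^z_y)\omega)$. Each summand is monotone in $B^z_y$, so her state is $\epsilon$-DP too. ∎

## 4 A Zero-One Law for Secure Function Evaluation

We now ask that each party learn nothing beyond the output.

**Definition 4 (Secure evaluation).** A protocol evaluates $p$ with error $\delta$ if the following hold, together with their counterparts for Alice's view.

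1. On every input, its output is within statistical distance $\delta$ of $p$.
2. For every $t$ and $\varphi$ there are states $\sigma_{y,z}$ such that, for all $x$, $\mathrm{view}^B_t(x,\varphi)$ is within trace distance $\delta$ of $\sum_{y,z}|\varphi_y|^2p_z(x,y)\sigma_{y,z}$.
3. At the last step, item 2 holds with Alice's output appended to the view and $z$ appended to $\sigma_{y,z}$.

Thus a simulator that knows $\varphi$ makes one classical call to $p$.

Kilian [Kil00] proved that $p$ is complete for classical semi-honest computation if and only if there are $z,x,x',y,y'$ with
$$p_z(x,y),\ p_z(x',y),\ p_z(x,y')>0,\qquad p_z(x,y)p_z(x',y')\ne p_z(x',y)p_z(x,y').\tag{3}$$

**Theorem 4.** *Fix a finite functionality $p$. If (3) has no solution, then $p$ can be evaluated with error $O(1/r)$ using $r$ messages. Otherwise the error of every protocol is at least a positive constant depending only on $p$.*

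**Proof.** Suppose (3) has no solution. Then each connected component of the bipartite support graph of $p_z$ is complete, and $p_z$ has rank one on it. So $p_z=\sum_{i\in I_z}u_iv_i^{\mathsf T}$ with nonnegative vectors, where the $u_i$ for $i\in I_z$ have disjoint supports, as do the $v_i$. Either party can determine $i$ from its input and $z$.

Let $S=\sum_z\sum_{i\in I_z}[u_i,v_i]$. Use Section 3.3 with empty adjacency relations, so that all positive semidefinite families are allowed. Take $c$ from Lemma 5 and an integer $N>c$.

The parties split $\mathbf 1$ into $N$ copies of $\mathbf 1/N$. They then repeat the following $N-c$ times: convert $c+1$ of these copies into one copy of $S/N$ and $c$ copies of $\mathbf 1/N$. This takes $O(N)$ messages. Finally they measure their labels and output the corresponding $z$, or a default value on a trivial block. The default occurs with probability $c/N$.

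At every step the configuration consists of copies of $S/N$, multiples of $\mathbf 1$, and a remainder of value $wJ$ with $w\le(c+1)/N$. By (2), Bob's view is the direct sum of three corresponding parts, up to a local isometry.

- The trivial blocks contribute a part that does not depend on $x$.
- The remainder contributes a part of trace $w$.
- Block $i$ of a copy of $S/N$ contributes $u_i(x)\xi_i\xi_i^\dagger/N$, where $\xi_i=\sum_y\varphi_y\sqrt{v_i(y)}|y\rangle$.

The simulator reproduces the first part and replaces the second by a fixed state. It chooses each copy of $S/N$ with probability $1/N$. In that case it determines $i$ from $(y,z)$ and prepares the label and $\xi_i/\|\xi_i\|$. Index $i$ occurs with probability $\sum_y|\varphi_y|^2u_i(x)v_i(y)=u_i(x)\|\xi_i\|^2$. So the third part is simulated exactly, jointly with $z$. The error is at most $(c+1)/N$, and Alice's case is symmetric.

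Now suppose (3) holds and a protocol has error $\delta$. Restrict the inputs to $\{x,x'\}\times\{y,y'\}$, and define $\Psi_z,E,F$ as in Theorem 2. Put
$$\kappa=\frac{p_z(x',y)}{p_z(x,y)},\qquad D=p_z(x',y')-\kappa\,p_z(x,y')\ne0.$$
Choose $s$ with $s\,p_z(\hat x,y)\ge p_z(\hat x,y')$ for both $\hat x\in\{x,x'\}$. Define
$$a=\operatorname{sign}(D)(E_{x'}-\kappa E_x),\qquad b=sF_y-F_{y'}.$$

By item 3, $\operatorname{Tr}_{\rm Alice}(a\Psi_z\Psi_z^\dagger)$ is within $O(\delta)$ in trace norm of $\frac14|D|\sigma_{y',z}\succeq0$. By the choice of $s$, $\operatorname{Tr}_{\rm Bob}(b\Psi_z\Psi_z^\dagger)$ is also within $O(\delta)$ of a positive semidefinite matrix.

Apply Lemma 1 to $\Psi_z$ on both sides, with $\theta=\delta^{1/3}$. The tensor product of the two compressed operators is at least $-\theta\max(\|a\|,\|b\|)I$, and the projections move $\Psi_z$ by $O(\theta)$. Therefore $\langle\Psi_z|a\otimes b|\Psi_z\rangle\ge-O(\delta^{1/3})$. By (1) and correctness, the same quantity equals $-|D|/4+O(\delta)$. Hence $\delta=\Omega(1)$. ∎

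For example, every value of Kushilevitz's function
$$\begin{pmatrix}1&1&2\\4&0&2\\4&3&3\end{pmatrix}$$
occupies a rectangle, so the first case applies. This function has no classical statistically secure protocol [Kus92, KMR09, MPR09].

## 5 EFI Pairs from CDP

Let $k$ be the security parameter. *Efficient* means implemented by a non-uniform family of polynomial-size quantum circuits. Distinguishers may also have quantum advice. An *EFI pair* consists of two efficiently preparable sequences of states that are statistically far but computationally indistinguishable. A protocol family is $\epsilon$-CDP if Definition 1 holds for every efficient test $T$ with negligible $\delta$.

Let $a^*(f,\epsilon)$ be the supremum of the accuracies of matrix-compatible functionalities. By Theorem 1, every smaller accuracy is achievable unconditionally.

**Theorem 5.** *Fix $\epsilon>0$ and a non-trivial Boolean function $f$ on bit strings of fixed length. The following are equivalent.*

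1. *EFI pairs exist.*
2. *An efficient $\epsilon$-CDP protocol has accuracy $\lambda/(1+\lambda)-\mathrm{negl}(k)$.*
3. *An efficient $\epsilon$-CDP protocol has accuracy at least $a^*(f,\epsilon)+1/\mathrm{poly}(k)$ for all large $k$.*

We need a replacement for the inverter used in Section 4 of [GMPS].

**Lemma 6.** *Let $\rho,\sigma$ be efficiently preparable $m$-qubit states. Suppose $\operatorname{Tr}T\rho\le\lambda\operatorname{Tr}T\sigma+\mathrm{negl}(k)$ for every efficient test $T$, but $\operatorname{Tr}(\rho-\lambda\sigma)_+\ge\gamma=1/\mathrm{poly}(k)$ for all large $k$. Then EFI pairs exist.*

**Proof of Theorem 5.** EFI pairs give two-party computation of every efficient classical functionality, with simulation security against efficient malicious parties [BCQ23, Section 5]. Use this to compute randomized response on $f(x,y)$, and let Alice announce her output to ensure agreement. A purified party that uses a superposition input and stops at step $t$ is an efficient adversary. Its view is therefore indistinguishable from a post-processing of one call to an $\epsilon$-DP mechanism. Thus item 1 implies item 2. By Corollary 1, item 2 implies item 3.

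Assume item 3. By Theorem 2, for every large $k$ some party has final views $\rho,\sigma$, on adjacent inputs of the other party, with $\operatorname{Tr}(\rho-\lambda\sigma)_+\ge1/\mathrm{poly}(k)$. These views are efficiently preparable, and CDP supplies the other hypothesis of Lemma 6. ∎

The proof of Lemma 6 uses false entropy. Its first step adapts the minimax argument of [VZ12]. Its last step is the extraction argument used in [CCC+25].

Call a sequence of operators *accessible* if, for every polynomial $q$, it is within $1/q(k)$ in operator norm of some $\alpha\langle a|U|a\rangle$. Here $\alpha$ is polynomially bounded, $|a\rangle$ is an arbitrary ancilla state, and $U$ is a polynomial-size circuit that may use controlled reflections about arbitrary fixed states. Acceptance operators of efficient tests are accessible. We use two standard facts.

- **(F1)** Accessible operators are closed under products and linear combinations. If $H$ is accessible and Hermitian, so is $F(H)$ for any real $F$ with polynomial bound and polynomial Lipschitz constant. This follows from polynomial approximation and the block-encoding calculus of [GSLW19].
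- **(F2)** Polynomially many reflections about a state can be simulated, to any inverse-polynomial error, from polynomially many copies of it [JLS18].

**Proof of Lemma 6.** Put $\beta=\gamma/(2m+2)$, $\eta=\beta/(4+4\lambda)$ and $\Delta=\eta^2/2$. Let $\mathsf S$ denote von Neumann entropy in nats. Say that $\omega$ has *$s$-false entropy* if there is a state $\tau$ with $\mathsf S(\tau)\ge\mathsf S(\omega)+\Delta$ that no test of size at most $s$ distinguishes from $\omega$ with advantage above $1/s$.

*Step 1: if $s$ is polynomial and an $m$-qubit state $\omega$ has no $s$-false entropy, then $\omega$ is within $\eta$ in trace norm of a state $e^{-H}$ with $H$ accessible.*

Let $\mathcal C$ be the convex hull of the operators $\pm smT$, over tests $T$ of size at most $s$. It is compact. For every state $\tau$, some $H\in\mathcal C$ satisfies
$$\mathsf S(\tau)-\operatorname{Tr}H(\tau-\omega)\le\mathsf S(\omega)+\Delta.$$
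Indeed, either $H=0$ works, or a distinguishing test gives $\operatorname{Tr}H(\tau-\omega)>m\ge\mathsf S(\tau)$.

The left side is concave in $\tau$ and affine in $H$, so by the minimax theorem one $H$ works for all $\tau$. At $\tau=e^{-H}/\operatorname{Tr}e^{-H}$, the inequality says that the relative entropy of $\omega$ with respect to $\tau$ is at most $\Delta$. Pinsker's inequality gives $\|\omega-\tau\|_1\le\eta$.

By the matrix Hoeffding inequality [Tro12], $H$ is within any inverse polynomial of an average of polynomially many operators $\pm smT$. So it is accessible. Adding $(\ln\operatorname{Tr}e^{-H})I$ normalizes it.

*Step 2: for every polynomial $s$ and all large $k$, one of $\rho,\sigma$ has $s$-false entropy.*

Otherwise, for infinitely many $k$, Step 1 gives approximations $\tilde\rho=e^{-H_0}$ and $\tilde\sigma=e^{-H_1}$. Put $D=\tilde\rho-\lambda\tilde\sigma$, so that $\operatorname{Tr}D_+\ge\gamma/2$. Since $\sum_{j\le2^m}1/j\le m+1$, there is a $j$ for which the $j$th largest eigenvalue of $D$ is at least $\beta/j$. Put $L=4/j$.

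Let $g$ be 1 on $[0,1]$, 0 on $[2,\infty)$, and linear in between. Let $h(t)$ be $4t/\beta$ clipped to $[0,1]$. Define
$$G=g(\tilde\sigma/L),\qquad W=G\big(\min(\tilde\rho/L,1)-\lambda\tilde\sigma/L\big)G,\qquad K=h(W)G.$$
The operators $G$, $G\tilde\sigma G/L$ and $\min(\tilde\rho/L,1)$ are bounded $O(1)$-Lipschitz functions of $H_1$ or $H_0$. By (F1), $K$ is accessible, and $\|K\|\le1$.

Each of $\tilde\rho,\tilde\sigma$ has fewer than $j/4$ eigenvalues above $L$. In the span of the top $j$ eigenvectors of $D$, consider the vectors orthogonal to all those eigenspaces. They form a subspace of dimension greater than $j/2$, on which $W$ has the same quadratic form as $D/L$. Hence $W$ has more than $j/2$ eigenvalues that are at least $\beta/4$. Since $GDG\succeq LW$,
$$\operatorname{Tr}KDK^\dagger\ge L\operatorname{Tr}\big(h(W)^2W\big)\ge L\cdot\frac j2\cdot\frac\beta4=\frac\beta2 .$$
It follows that $\operatorname{Tr}K(\rho-\lambda\sigma)K^\dagger\ge\beta/2-(1+\lambda)\eta=\beta/4$.

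Take $K'=\alpha\langle a|U|a\rangle$ close enough to $K$ that this quantity is at least $\beta/8$ for $K'$. Consider the test that attaches $|a\rangle$, applies $U$, and accepts if the ancilla is still $|a\rangle$. Its acceptance operator is $K'^\dagger K'/\alpha^2$, so it violates the privacy inequality by at least $\beta/(8\alpha^2)$. By (F2), an efficient test with quantum advice retains half of this violation. This contradicts the hypothesis.

*Step 3: extraction.*

By Step 2, $\omega=\rho\otimes\sigma$ is computationally indistinguishable from a sequence of states $\tau$ with $\mathsf S(\tau)\ge\mathsf S(\omega)+\Delta$. For a polynomial $N$, put $M=2mN$, $u=N\mathsf S(\omega)/\ln2$ and $v=N\Delta/\ln2$.

Take $N$ large enough that $v\ge k$ and the concentration bounds of [HR11] apply to the two spectra. Then $\omega^{\otimes N}$ is negligibly close to a state of rank at most $2^{u+v/4}$. Likewise $\tau^{\otimes N}$ is negligibly close to a state $\tau'$ whose eigenvalues are at most $2^{-u-3v/4}$.

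Apply a random Clifford unitary, and output its description together with the first $\ell=\lfloor(M+u+v/2)/2\rfloor$ qubits.

- Starting from $\omega^{\otimes N}$, these qubits are negligibly close to a state of rank at most $2^{u+v/4+M-\ell}\le2^{\ell+2-v/4}$. So they are far from maximally mixed.
- Starting from $\tau'$, the decoupling inequality [DBWR14] bounds their expected distance from maximally mixed by $(2^{2\ell-M}\operatorname{Tr}\tau'^2)^{1/2}\le2^{-v/8}$.

A hybrid argument, with copies of $\tau$ as advice, shows that $\omega^{\otimes N}$ and $\tau^{\otimes N}$ are indistinguishable. So the output on $\omega^{\otimes N}$, and a random Clifford description together with $\ell$ maximally mixed qubits, form an EFI pair. ∎
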